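# Ascent–Descent with Inverted Spectra: Energy-Stable Optimization that Preconditions Itself

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral optimizers such as Muon and SpecMuon reshape the singular values of a matrix gradient in order to cope with stiff losses. Their general convergence rates nevertheless degrade with the condition number of the Hessian. We show that a spectral update can remove all Kronecker-factored stiffness while dissipating the true loss. The starting point is that SpecMuon's energy factor, at large learning rates, turns the Muon direction $UV^\top$ into $U\Sigma^{-1}V^\top$. Descent along this direction can stall, so we alternate an ascent step with a slightly longer descent step, each fixed by a scalar energy equation. Suppose the loss is self-concordant and its Hessian is everywhere within a factor $K$ of a Kronecker product. The product may be unknown, arbitrarily ill-conditioned, and different at each point. For $n\times n$ parameters we prove linear convergence at rate $1-\Omega(n^{-3}K^{-3})$ from every initialization. The method is deterministic and stores no preconditioner, momentum or past gradient. The result covers coupled blocks and, with one factor, rectangular blocks. The proof shows that each pair of steps is a gradient step on a hidden logarithmic potential, whose gradient cannot vanish because a projection cannot have half-integer trace.

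## 1 Introduction

The losses of physics-informed learning are stiff. Differential operators, nearly dependent features and unequal loss weights all spread the spectrum of the Hessian. For a weight matrix, this stiffness often enters through a factor that multiplies the matrix on the left or on the right. K-FAC [1] and Shampoo [2] estimate and store such factors. Muon [3] stores no curvature information and only changes the singular values of its update.

Lu, Zhang and Lin [4] sought an optimizer of the second kind that provides both good conditioning and energy stability. Their method, SpecMuon, attaches a scalar auxiliary variable to each singular mode and dissipates a modified energy. The linear rate they state is proportional to $\mu/L$, the inverse condition number. Their analysis therefore leaves open whether an energy-stable spectral update can remove stiffness.

For Muon, rates free of the condition number are known on model problems whose dynamics decouple into scalar recursions [5]. Such decoupling is lost as soon as the Hessian mixes different singular modes. This already happens for a family of linear elliptic problems with variable coefficients.

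We give a positive answer that needs no decoupling. Let $n$ be the number of singular modes, $M$ the self-concordance constant, and $\Delta_0$ the initial optimality gap. Let $K$ be the condition number that would remain if a Kronecker preconditioner were chosen optimally at each point (Section 2.3). Our method reduces the gap by a factor $\varepsilon$ in

$$
O\Big(n^3K^3\Big[\log\frac1\varepsilon+n^2M^2\Delta_0+n^2\log(2nK)\Big]\Big)
$$

iterations, apart from a logarithmic term in one warm-up parameter. The Kronecker factors do not appear, even inside a logarithm. To our knowledge, this is the first such bound for a method whose search direction depends only on the current gradient.

Our contributions are the following.

- **Algorithm design.** We identify the large-step limit of SpecMuon and build from it a two-stage scheme with an exact dissipation law for the original loss (Theorem 3.4).
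- **Theoretical analysis.** We find a modified energy that drops by a fixed amount in every iteration, for any $K$ (Theorem 3.5). This gives the linear rate (Theorem 3.6). A warm-up of $n$ steps extends it to all initial points, including those with rank-deficient gradients (Theorem 3.7).
- **Model problems.** We verify the hypotheses for nonquadratic regression and for families of semilinear elliptic equations. We also show that, among nonincreasing spectral filters, both the inverted spectrum and a polynomial dependence on $n$ are needed (Proposition 4.1).

Section 2 reviews earlier work and states the assumptions. Section 3 gives the method and its analysis. Section 4 treats the model problems, and Section 5 discusses limitations.

## 2 Background and Related Work

We minimize a loss $f$ over blocks $W^{(\ell)}\in\mathbb R^{m_\ell\times n_\ell}$, transposed if necessary so that $m_\ell\ge n_\ell$. We regard the blocks as one block-diagonal matrix $W$ and put $n=\sum_\ell n_\ell$. Gradients and steps have the same block structure. We write $\|\cdot\|$ for the Frobenius norm.

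Singular value decompositions are taken block by block and then pooled:

$$
G=\nabla f(W)=\sum_{i=1}^n\sigma_iu_iv_i^\top,\qquad \sigma_1\ge\dots\ge\sigma_n\ge0 .
$$

We say that $G$ has full rank if $\sigma_n>0$.

### 2.1 Spectral updates

Without momentum, Muon moves along $-\sum_iu_iv_i^\top$. Ma et al. [5] prove rates independent of the condition number for matrix factorization and for a linear-transformer quadratic. On general least-squares problems, Shulgin et al. [6] show that progress depends on the conditioning of the iterate and can be slow near rank deficiency. Jawanpuria et al. [7] give constant-step rates for a broad family of spectral updates, and these depend on the spectrum of the Hessian. Whitening with the input covariance removes this dependence on least squares [8], but requires that covariance. Gradient-only methods for self-concordant barriers likewise maintain a preconditioner [9].

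Our direction is the transposed pseudoinverse of a full-rank gradient:

$$
J(G):=G(G^\top G)^{-1}=\sum_i\sigma_i^{-1}u_iv_i^\top .
$$

It is the gradient of $S(G):=\sum_i\log\sigma_i$, and it satisfies $\langle G,J(G)\rangle=n$. It is also the endpoint $c=1$ of the Freon family of Shumaylov et al. [10], who note its equivariance under layerwise symmetries. Their convergence theorem requires control of the angle between the step and the gradient. For $J(G)$ the cosine of this angle is $n/(\|G\|\|J(G)\|)$, which can be arbitrarily small.

On least squares, a step along $J(G)$ acts on the singular values of the whitened error by $x\mapsto x+\tau/x$. Up to scaling, this is Newton's iteration for the polar decomposition [11]. Our concern is the general case, in which no scalar recursion is available.

### 2.2 Scalar auxiliary variables and the large-step limit

The scalar auxiliary variable (SAV) method [12] and its relaxed form [13] dissipate a modified energy. The Lagrange multiplier variant [14] dissipates the original energy by solving one scalar equation per step. A recent SAV optimizer with momentum has a local linear convergence theorem [15].

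SpecMuon keeps one auxiliary variable $r_i$ for each mode. Let $E$ be the square root of the shifted loss and $\eta$ the learning rate. The displacement along $-u_iv_i^\top$ in [4, Section 3.1] is

$$
\frac{\eta\,r_i/E}{1+\eta\sigma_i/(2E^2)}\;\longrightarrow\;\frac{2Er_i}{\sigma_i}\qquad(\eta\to\infty).
$$

When all modes are retained and the $r_i$ agree, as they do initially, the limit is a multiple of $J(G)$. Every mode then releases the same energy to first order.

### 2.3 The class of losses

Call $(P,Q)$ *admissible* if $P$ and $Q$ are invertible and block-diagonal, with $P^{(\ell)}=I$ whenever $m_\ell>n_\ell$. Thus a square block may be transformed on both sides, and a rectangular block on its short side. Let $H_W$ be the Hessian of $f$, let $\|Z\|_W^2=\langle Z,H_WZ\rangle$, and let $\|\cdot\|_W^*$ be the dual norm.

**(A1) Self-concordance.** The loss is $C^3$, has positive definite Hessian, and attains its minimum $f_*$. For some $M\ge0$ and all $W,Z$,

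$$
|\nabla^3f(W)[Z,Z,Z]|\le2M\|Z\|_W^3 .
$$

**(A2) Kronecker condition number.** There is $K\ge1$ such that, for each $W$, some admissible pair $(P,Q)$ satisfies

$$
\|PZQ\|^2\le\|Z\|_W^2\le K\|PZQ\|^2\qquad\text{for all }Z.
$$

The pair may depend on $W$ and is never given to the algorithm. Every strongly convex $C^3$ loss with Lipschitz gradient and Hessian satisfies (A1)–(A2), with $K$ at most its ordinary condition number.

We use the notation

$$
\Delta(W)=f(W)-f_*,\qquad \lambda(W)=\|\nabla f(W)\|_W^*,\qquad q_W(Z)=f(W+Z)-f(W)-\langle\nabla f(W),Z\rangle .
$$

The following facts are standard [16, Chapter 5]. If $\|Z\|_W\le r$ and $Mr\le1/4$, then

$$
(1-Mr)^2H_W\preceq H_{W+Z}\preceq(1-Mr)^{-2}H_W. \tag{2.1}
$$

Integrating along segments gives, when also $\|Z'\|_W\le r$,

$$
\begin{aligned}
&\|\nabla f(W+Z)-\nabla f(W)-H_WZ\|_W^*=O(M\|Z\|_W^2),\\
&q_{W+Z}(Z'-Z)=\tfrac12\|Z'-Z\|_W^2\,(1+O(Mr)),
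\end{aligned} \tag{2.2}
$$

and the last factor lies in $[1/2,2]$. Finally,

$$
\Delta\ge\frac{\lambda^2}{2(1+M\lambda)},\qquad\text{and}\qquad \Delta\le\lambda^2\ \text{ if }M\lambda\le\tfrac12 . \tag{2.3}
$$

## 3 Methodology

Descent along $J(G)$ can fail even with exact line search. Take $f=\frac12\|W\|^2$ and $W=\operatorname{diag}(x,y,y)$, starting from $x=1$ and $y=1/4$. The optimal step is $3/(x^{-2}+2y^{-2})$, which lies in $(y^2,\frac32y^2)$. Each step at least halves $|y|$ and lowers $x$ by at most $3y^2$. Hence $x\ge3/4$ forever: the small singular values collapse and the iteration freezes.

The remedy is to ascend by $\tau$ and then descend by $\tau+s$. The two steps nearly cancel, and their second-order remainder opposes the collapse. Shugart and Altschuler [17] use this effect of opposite step sizes in min–max problems.

### 3.1 The ascent–descent algorithm

Fix $\beta\in(0,\beta_0]$, where $\beta_0$ is a small absolute constant, and set

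$$
\alpha=\frac\beta K,\qquad \theta=\frac{\beta^2}{n^4K^3M^2}\quad(\theta=\infty\text{ if }M=0).
$$

**Algorithm 1.** The inputs are an initial point $W$ and a warm-up energy $q_0>0$.

*Warm-up.* For $j=1,\dots,n$:

1. Let $G=\nabla f(W)$. Put $D=J(G)$ if $G$ has full rank, and $D=u_nv_n^\top$ otherwise.
2. Put $p_j=\sqrt{q_0}\,(1280\,nK^2)^{1-j}$. Replace $W$ by $W+tD$, where $t>0$ solves $q_W(tD)=p_j^2$.

*Main iteration.* Repeat:

1. **Ascent.** Put $\widetilde W=W+\tau J(\nabla f(W))$, where $\tau>0$ solves
$$
f(\widetilde W)=f(W)+n\tau+\min\{\alpha\tau,\theta\}. \tag{3.1}
$$
2. **Descent.** Put $W^+=\widetilde W-(\tau+s)J(\nabla f(\widetilde W))$, where $s$ is the smallest positive solution of
$$
f(W^+)=f(W)-\tfrac12s. \tag{3.2}
$$
3. Replace $W$ by $W^+$.

The coefficient $\frac12$ in (3.2) produces the half-integer

$$
\gamma:=n-\tfrac12,
$$

on which the analysis rests.

### 3.2 Computational cost

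An iteration needs two gradients, two thin QR or singular value decompositions per block, and two scalar root searches. Only $\tau$ and $f(W)$ pass from the ascent stage to the descent stage. Nothing but the iterate passes from one iteration to the next. The Hessian appears only in the analysis, which assumes exact arithmetic.

### 3.3 Analysis of the algorithm

We assume (A1)–(A2) throughout. The symbols $c$, $C$ and $O(\cdot)$ involve only absolute constants independent of $\beta$, and $\beta_0$ is taken small enough in terms of them.

For a point with full-rank gradient $G$, define

$$
\Psi(W)=\gamma\log\|J(G)\|_W+S(G)-v(W),\qquad v(W)=\sum_\ell\frac{\log\det H_W^{(\ell)}}{2m_\ell}. \tag{3.3}
$$

Here $H_W^{(\ell)}$ is the Hessian with respect to block $\ell$. This is a logarithmic potential in the spirit of Karmarkar [18].

**Lemma 3.1 (Invariance).** *Algorithm 1 commutes with every admissible change of variables $X=PWQ$, for corresponding choices of null singular vectors. The constants $K,M$ and the functions $\lambda$, $\|J(G)\|_W$ and $\Psi$ are unchanged.*

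*Proof.* The gradient becomes $G_X=P^{-\top}GQ^{-\top}$. In a square block $J(G)=G^{-\top}$, and in a rectangular block $P=I$. In both cases $J(G_X)=PJ(G)Q$. If $Gv=0$ and $G^\top u=0$, then $G_X(Q^\top v)=0$ and $G_X^\top(Pu)=0$, so null directions correspond. The scalar equations and the local norms are intrinsic. Both $S(G)$ and $v(W)$ decrease by $\log|\det P|+\log|\det Q|$, so $\Psi$ is unchanged. ∎

To analyze one iteration from $W$, we may therefore use *normalized coordinates*, in which $H:=H_W$ satisfies $I\preceq H\preceq KI$. Write $D=J(G)$ and $d=\|D\|_W$. Then

$$
\begin{gathered}
\|Z\|\le\|Z\|_W\le\sqrt K\|Z\|,\qquad \|Z\|_W^*\le\|Z\|\le\sqrt K\|Z\|_W^*,\\
\|D\|_{\rm op}=1/\sigma_n\le d,\qquad \|HD\|\le\sqrt K\,d .
\end{gathered} \tag{3.4}
$$

Let $\Pi=DG^\top$ be the orthogonal projector onto the range of $G$. The derivative of $J$ at $G$ is

$$
J'[Y]=(I-\Pi)YD^\top D-DY^\top D .
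$$

It is self-adjoint, being the Hessian of $S$, and $J'[G]=-D$. Its two terms are orthogonal and depend only on $(I-\Pi)Y$ and $\Pi Y$ respectively. Hence $\|J'[Y]\|\le d^2\|Y\|$.

The next lemma bounds the linearization error relative to $J'[Y]$ itself. Its proof uses Wedin's identity for pseudoinverses [19].

**Lemma 3.2 (Relative perturbation bound).** *Let $Y=Y_0+aG$ with $\nu:=d\|Y_0\|+|a|\le1/10$. Then $G+Y$ has full rank, and*

$$
\|J(G+Y)-D-J'[Y]\|\le5\nu\|J'[Y]\| .
$$

*Proof.* We have $\sigma_n(G+Y)\ge(1-\nu)\sigma_n$. So $D_1=J(G+Y)$ exists and $\|D_1\|_{\rm op}\le\frac{10}9d$. The identities $(G+Y)^\top D_1=I$ and $D_1=(G+Y)D_1^\top D_1$ give

$$
\Pi D_1=D-DY^\top D_1,\qquad (I-\Pi)D_1=(I-\Pi)Y_0D_1^\top D_1 .
$$

With $R=D_1-D$, it follows that

$$
R-J'[Y]=-DY^\top R+(I-\Pi)Y_0\,(R^\top D_1+D^\top R).
$$

Since $\|DY^\top\|_{\rm op}\le\nu$, the right side has norm at most $3.2\nu\|R\|$. Thus $\|R\|\le\|J'[Y]\|/0.68$, and the claim follows. ∎

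Now freeze the Hessian in (3.3), and view the potential as a function of the gradient alone:

$$
\psi(Y)=\gamma\log\|J(Y)\|_W+S(Y).
$$

Its gradient at $G$, and the local norm of that gradient, are

$$
B=D+\frac\gamma{d^2}J'[HD],\qquad b=\|B\|_W .
$$

We will show that one iteration moves $W$ along $-B$. The central estimate is that $B$ is never small.

**Lemma 3.3 (Half-integer trace bound).** *For every full-rank $G$,*

$$
\frac d{4n\sqrt K}\le b\le2nKd .
$$

*Proof.* By (3.4), $b\le d+\gamma Kd\le2nKd$.

For the lower bound, consider the $n\times n$ matrix $N=(\gamma/d^2)(HD)^\top D$. Its trace is $\gamma$, and $\Pi B=D(I-N)$. Therefore

$$
N(I-N)=\frac\gamma{d^2}(HD)^\top\Pi B .
$$

Let $z_1,\dots,z_n$ be the eigenvalues of $N$, which may be complex. By Weyl's inequality [20], the sum of the moduli of the eigenvalues of a matrix is at most its nuclear norm. Hence

$$
\sum_i|z_i|\,|1-z_i|\le\frac\gamma{d^2}\|HD\|\,\|B\|\le\frac{n\sqrt K\,b}d .
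$$

For every complex $z$ we have $|z||1-z|\ge\frac12\operatorname{dist}(z,\{0,1\})$. Moreover,

$$
\sum_i\operatorname{dist}(z_i,\{0,1\})\ge\operatorname{dist}(\operatorname{tr}N,\mathbb Z)=\tfrac12 .
$$

Thus $n\sqrt K\,b/d\ge1/4$. ∎

**Theorem 3.4 (Solvability and dissipation of the original energy).** *If $\nabla f(W)$ has full rank, then the main iteration is well defined, and*

$$
f(W^+)=f(W)-\tfrac12s<f(W),\qquad \Delta(\widetilde W)\le(1+32\beta)\Delta(W).
$$

*Furthermore, with $h=\tau d$ and $s_0=h^2/\gamma$,*

$$
|s-s_0|\le C\beta s_0,\qquad \|W^+-W+s_0B\|_W\le C\beta s_0b . \tag{3.5}
$$

*Proof.* **Step 1: the ascent.** Equation (3.1) reads $q_W(\tau D)=\min\{\alpha\tau,\theta\}$. Both $q_W(\tau D)$ and $q_W(\tau D)/\tau$ increase strictly from zero. The first is unbounded, and so is the second when $M=0$. Hence there is a unique positive root.

We have $Mh\le1/4$, since otherwise (2.2) and monotonicity would give $q_W(\tau D)\ge1/(64M^2)>\theta$. So $h^2/4\le q_W(\tau D)\le h^2$. Since $h^2/\tau=hd$, we obtain

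$$
hd\le\frac{4\beta}K,\qquad Mh\le\frac{2\beta}{n^2K^{3/2}}. \tag{3.6}
$$

According to which term attains the minimum in (3.1), we also have

$$
hd\ge\frac\beta K\qquad\text{or}\qquad Mh\ge\frac\beta{n^2K^{3/2}}. \tag{3.7}
$$

To bound the rise in the loss, put $t=\tau/(8\beta)$. By (3.6), $Mtd\le1/4$ and $td^2\le1/2$. Then

$$
f_*\le f(W-tD)\le f(W)-nt+t^2d^2\le f(W)-nt/2 .
$$

Thus $f(\widetilde W)-f(W)\le2n\tau\le32\beta\Delta(W)$.

**Step 2: the descent with $s_0$ in place of $s$.** Write $\widetilde G=\nabla f(\widetilde W)=G+\tau HD+e$. By (2.2) and (3.4), $\|e\|\le C\sqrt KMh^2$. Put $\epsilon=s_0/\tau=hd/\gamma\le8\beta/K$. Then

$$
\frac{\widetilde G}{1+\epsilon}=G+Y,\qquad Y=\frac{\tau HD+e-\epsilon G}{1+\epsilon}.
$$

Lemma 3.2 applies with $\nu\le C\sqrt K\,hd+\epsilon\le C\beta/\sqrt K$. In particular $\widetilde D=J(\widetilde G)$ exists. Since $J$ is homogeneous of degree $-1$, the trial displacement is

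$$
\delta_0:=\tau D-(\tau+s_0)\widetilde D=-\tau\big(J(G+Y)-D\big).
$$

Using $J'[G]=-D$ and $\tau/\epsilon=\gamma/d^2$, we find

$$
\tau J'[Y]=\frac{s_0}{1+\epsilon}\Big(B+\frac{J'[e]}\epsilon\Big).
$$

By Lemma 3.3 and (3.6),

$$
\frac{\|J'[e]\|_W}\epsilon\le\frac{\sqrt K\,d^2\|e\|}{\epsilon}\le CnK(Mh)\,d\le Cn^2K^{3/2}(Mh)\,b\le C\beta b .
$$

In the norm $\|\cdot\|_W$, the relative error in Lemma 3.2 is at most $5\sqrt K\nu\le C\beta$. Hence

$$
\|\delta_0+s_0B\|_W\le C\beta s_0b. \tag{3.8}
$$

The upper bound in Lemma 3.3 gives

$$
s_0b\le4Kh^2d\le16\beta h. \tag{3.9}
$$

So $\|\delta_0\|_W\le2s_0b\le h$. The definition of $\delta_0$ then gives $\|\widetilde D\|_W\le2d$.

**Step 3: the energy equation.** Let

$$
F(s)=f\big(\widetilde W-(\tau+s)\widetilde D\big)-f(W)+\tfrac12s .
$$

For $0\le s\le2s_0$, the argument of $f$ lies within distance $4h$ of $W$ in the norm $\|\cdot\|_W$. Since $\langle\widetilde G,\widetilde D\rangle=n$, (2.1) yields

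$$
F'(s)=\tfrac12-n+O\big((\tau+s)\|\widetilde D\|_W^2\big)=-\gamma+O(hd)\le-\gamma/2 .
$$

Apply (2.2) to the two stages, whose displacements are $\tau D$ and $\delta_0-\tau D$:

$$
F(s_0)=\Big(n\tau+\frac{h^2}2\Big)+\Big(-n(\tau+s_0)+\frac{h^2}2\Big)+\frac{s_0}2+O(hs_0b+Mh^3).
$$

The explicit terms sum to $h^2-\gamma s_0=0$. Also $hb/n\le2Khd\le8\beta$. Therefore $F$ has exactly one root $s$ in $[0,2s_0]$, and

$$
|s-s_0|\le\frac2\gamma|F(s_0)|\le Cs_0\Big(\frac{hb}n+Mh\Big)\le C\beta s_0 .
$$

Finally, using $d\le4n\sqrt K\,b$ and (3.6),

$$
\|W^+-W-\delta_0\|_W\le2d\,|s-s_0|\le Cs_0b\Big(\frac{hd}n+n\sqrt K\,Mh\Big)\le C\beta s_0b .
$$

Together with (3.8), this proves (3.5). ∎

By (3.5), the gradient changes by about $-s_0H\nabla\psi(G)$. This is a descent step for $\psi$ whatever the positive definite operator $H$ may be. The same principle underlies dual-space preconditioning [21], where the function of the gradient is chosen in advance. Here $\psi$ contains the unknown Hessian and is generated by the two stages.

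**Theorem 3.5 (Modified-energy dissipation).** *There is an absolute constant $C_1\ge1$ with the following property. Put $\Phi=\Psi+C_1n^2M^2\Delta$. If $\nabla f(W)$ has full rank, then so does $\nabla f(W^+)$, and*

$$
\Phi(W^+)\le\Phi(W)-\frac{\beta^2}{32\,n^3K^3}.
$$

*Proof.* Let $Y=\nabla f(W^+)-G$. By (2.2), (3.5) and (3.9), $\|Y+s_0HB\|_W^*\le C\beta s_0b$. Consequently

$$
\langle B,Y\rangle\le-(1-C\beta)s_0b^2,\qquad \|Y\|\le2\sqrt K\,s_0b,\qquad d\|Y\|\le C\beta .
$$

By Lemma 3.2, $G+tY$ has full rank for $0\le t\le1$, and

$$
\|J(G+tY)-D\|\le2d^2\|Y\|,\qquad \|J(G+Y)-D-J'[Y]\|\le5d^3\|Y\|^2 .
$$

Integrating $\nabla S=J$, and expanding the square with (3.4), we get

$$
\begin{aligned}
S(G+Y)&\le S(G)+\langle D,Y\rangle+2d^2\|Y\|^2,\\
\|J(G+Y)\|_W^2&\le d^2+2\langle HD,J'[Y]\rangle+14Kd^4\|Y\|^2 .
\end{aligned}
$$

Since $J'$ is self-adjoint and $\log(1+x)\le x$,

$$
\psi(G+Y)-\psi(G)\le\langle B,Y\rangle+CnKd^2\|Y\|^2 .
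$$

The last term is at most $CK^2(hd)^2s_0b^2\le C\beta^2s_0b^2$. Hence $\psi$ decreases by at least $\frac34s_0b^2$.

It remains to replace $H_W$ by $H_{W^+}$ in (3.3). By (2.1), these operators agree up to a factor $1+O(Ms_0b)$ in the semidefinite order. The same holds for their diagonal blocks, which have dimensions $m_\ell n_\ell$. So the replacement changes each of the first and third terms of (3.3) by $O(nMs_0b)$. By Young's inequality, the total change is at most $\frac14s_0b^2+C_0n^2M^2s_0$ for an absolute constant $C_0$.

By Theorem 3.4 the loss decreases by at least $s_0/4$. Take $C_1=4(C_0+1)$. Using Lemma 3.3 and $s_0\ge h^2/n$, we conclude that

$$
\Phi(W)-\Phi(W^+)\ge\tfrac12s_0b^2+n^2M^2s_0\ge\frac{(hd)^2}{32\,n^3K}+n(Mh)^2 .
$$

Either alternative in (3.7) now gives the claim. ∎

The modified energy controls the true optimality gap. To state the result, put $\chi(W)=\lambda(W)\,\|J(\nabla f(W))\|_W$. This is an invariant condition number of the gradient, and $\chi\ge\langle G,J(G)\rangle=n$.

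**Theorem 3.6 (Convergence and linear rate).** *Let $W^0,W^1,\dots$ be the main iterates from a point with full-rank gradient. The loss decreases strictly, and*

$$
\frac{\Delta(W^k)}{\Delta(W^0)}\le\big(2K\chi(W^0)\big)^{4n}\exp\Big(Cn^2M^2\Delta(W^0)-\frac{\beta^2k}{8\,n^3K^3}\Big).
$$

*Proof.* Consider any point with full-rank gradient, in coordinates normalized at that point. Then $0\le v\le\frac n2\log K$, and

$$
\Psi+v=\sum_i\log(\sigma_id)-\tfrac12\log d .
$$

Every $\sigma_id$ is at least $1$, so the right side is at least $\frac12\log(\sigma_1d)-\frac12\log d=\frac12\log\sigma_1$. Since $\sigma_i\le\sqrt K\lambda$ and $1/d\le\lambda$, it is at most $n\log(\sqrt K\chi)+\frac12\log\lambda$. Using $\lambda^2\le n\sigma_1^2$, we obtain the invariant inequalities

$$
\lambda^2\le nK^{2n}e^{4\Psi},\qquad e^{4\Psi}\le K^{2n}\chi^{4n}\lambda^2. \tag{3.10}
$$

Next, (2.3) implies

$$
\Delta\le\lambda^2e^{4M^2\Delta},\qquad \lambda^2\le4\Delta(1+M^2\Delta). \tag{3.11}
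$$

The first inequality is immediate if $M\lambda\le1/2$. Otherwise $\Delta\le e^{4M^2\Delta}/(4M^2)\le\lambda^2e^{4M^2\Delta}$. The second follows from $\lambda^2\le2\Delta+2M\Delta\lambda\le2\Delta+2M^2\Delta^2+\lambda^2/2$.

The first inequalities in (3.10) and (3.11) give $\Delta(W^k)\le nK^{2n}e^{4\Phi(W^k)}$. Apply Theorem 3.5 $k$ times. Then bound $e^{4\Phi(W^0)}$ by the second inequalities in (3.10) and (3.11), and use $4n\le2^{4n}$. ∎

The quantity $\chi(W^0)$ may still reflect the stiffness of the problem, and it is undefined at a rank-deficient gradient. The warm-up removes both difficulties.

**Theorem 3.7 (Global complexity from every initialization).** *Start Algorithm 1 at any point with gap $\Delta_0>0$, and let $0<q_0\le\beta^2\min\{\Delta_0,M^{-2}\}$. The gap never exceeds $(1+C\beta)\Delta_0$, even at intermediate stages. For $0<\varepsilon<1$, it is at most $\varepsilon\Delta_0$ after the $n$ warm-up steps and*

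$$
\frac{Cn^3K^3}{\beta^2}\Big[\log\frac1\varepsilon+n^2M^2\Delta_0+n^2\log(2nK)+n\log\frac{\Delta_0}{q_0}\Big]
$$

*main iterations.*

*Proof.* Normalize the coordinates at the initial point $\bar W$. On the ball $\|W-\bar W\|_{\bar W}\le3p_1$, all Hessians lie between $\frac12H_{\bar W}$ and $2H_{\bar W}$. Within this ball, a step $Z$ with $\|Z\|_{\bar W}=2p_j$ already has $q_W(Z)\ge p_j^2$. So the $j$th step has length at most $2p_j$. Since $2\sum_jp_j<3p_1$, the warm-up stays in the ball.

We claim that after step $j$ the gradient satisfies

$$
\sigma_j\ge\frac{p_j}{8\sqrt n}. \tag{3.12}
$$

Write $p=p_j$. Let $Z$ be step $j$, and let $G$ and $G^+=G+Y$ be the gradients before and after it. The Hessian bounds and convexity give

$$
\|Z\|\le2p,\qquad \|Y\|\le4Kp,\qquad \langle Y,Z\rangle\ge q_W(Z)=p^2 .
$$

For either choice of direction, some singular value decomposition of $G$ gives $Z=\sum_it_iu_iv_i^\top$ with $t_i\ge0$ and $t_i\sigma_i=t_n\sigma_n$. By induction, $\sigma_i(G)\ge\Lambda p$ for $i<j$, where $\Lambda=160\sqrt n\,K^2$.

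If $\sigma_n(G)\ge5Kp$, then $\sigma_n(G^+)\ge Kp$ and (3.12) holds. Otherwise $t_i\le10Kp/\Lambda$ for $i<j$, and hence

$$
\sum_{i\ge j}t_i\,u_i^\top G^+v_i\ge\langle Y,Z\rangle-\|Y\|\,\frac{10\sqrt n\,Kp}\Lambda\ge\frac{p^2}2 .
$$

Since $\sum_it_i\le2\sqrt n\,p$, some $i\ge j$ satisfies $u_i^\top G^+v_i\ge p/(4\sqrt n)$. Let $A$ be the $j\times j$ matrix $(u_k^\top G^+v_l)$ with $k,l\in\{1,\dots,j-1,i\}$. For $z=(x,y)\in\mathbb R^{j-1}\times\mathbb R$,

$$
z^\top Az\ge p\Big[(\Lambda-4K)|x|^2-8K|x||y|+\frac{y^2}{4\sqrt n}\Big]\ge\frac p{8\sqrt n}|z|^2 .
$$

Here we used $8K|x||y|\le128\sqrt n\,K^2|x|^2+y^2/(8\sqrt n)$. As $\sigma_j(G^+)\ge\sigma_{\min}(A)$, this proves (3.12).

By (3.11), $\lambda(\bar W)\le2\sqrt{\Delta_0}+2M\Delta_0$. Throughout the warm-up we therefore have

$$
\begin{aligned}
\Delta&\le\Delta_0+3p_1\lambda(\bar W)+9p_1^2\le(1+C\beta)\Delta_0,\\
\lambda&\le\sqrt2\,\big(\lambda(\bar W)+6p_1\big)\le C\big(\sqrt{\Delta_0}+M\Delta_0\big).
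\end{aligned}
$$

At the final warm-up point $W^0$, (3.12) shows that the gradient $G$ has full rank and that $\|J(G)\|_{W^0}\le Cn\sqrt K/p_n$. It follows that

$$
\log\chi(W^0)\le C\Big[n\log(2nK)+\log\frac{\Delta_0}{q_0}+M^2\Delta_0\Big].
$$

Theorems 3.4 and 3.6 complete the proof. ∎

**Remark 3.8.** The coordinates are normalized afresh at each iteration, while $\Phi$ does not depend on them. This is why the Kronecker factors may change along the trajectory. No single preconditioner needs to be valid at all iterates.

## 4 Model Problems

### 4.1 Toy example: linear regression

Let $f(W)=\frac12\|WX-Y\|^2$, where $W\in\mathbb R^{m\times n}$, $m\ge n$ and $XX^\top\succ0$. Here $K=1$ and $M=0$. This example already limits which spectral updates can satisfy a bound like Theorem 3.7.

Let $\varphi$ be positive and nonincreasing on $(0,\infty)$, and consider

$$
W^{k+1}=W^k-t_k\sum_{i=1}^n\varphi(\sigma_i)u_iv_i^\top \tag{4.1}
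$$

with arbitrary real steps $t_k$. We take $\varphi(0)=\varphi(0+)$. If this limit is infinite, we consider only trajectories with full-rank gradients.

**Proposition 4.1.** *Let $n\ge2$, $\Gamma\ge1$ and $x,y>0$. There is an $n\times n$ least-squares problem with $f_*=0$ and $f(W^0)=1$ on which every iteration (4.1) that keeps $f\le\Gamma$ needs at least*

$$
\frac{n-1}{16\,\Gamma}\cdot\frac{x\varphi(x)}{y\varphi(y)}
$$

*steps to reach $f<1/8$.*

*Proof.* Put $R=\sqrt{2\Gamma/(n-1)}$, $a_1=2y$ and $a_2=x/R$. Take $X=\operatorname{diag}(a_1,a_2I_{n-1})$, $Y=0$ and $W^0X=\operatorname{diag}(1,I_{n-1}/\sqrt{n-1})$.

Until the first diagonal entry of $W^kX$ drops below $1/2$ in modulus, the iterates have the form $W^kX=\operatorname{diag}(\xi,zO)$ with $O$ orthogonal. The bound on the loss forces $|z|\le R$ before and after each step. Therefore

$$
|t_k|\,a_2\varphi(x)\le|t_k|\,a_2\varphi(a_2|z|)\le2R .
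$$

While $|\xi|\ge1/2$, one step changes $\xi$ by at most

$$
|t_k|\,a_1\varphi(y)\le4R^2\,\frac{y\varphi(y)}{x\varphi(x)} .
$$

Reaching $f<1/8$ requires $\xi$ to move by more than $1/2$. ∎

For Muon, $\varphi\equiv1$, and the bound is $\sqrt{(n-1)\kappa/(32\Gamma)}$ with Hessian condition number $\kappa=(a_2/a_1)^2\ge1$. In general, a bounded loss and a complexity free of $\kappa$ together force $\varphi(\sigma)$ to be within a constant factor of $1/\sigma$. Even for that filter, $\Omega(n/\Gamma)$ steps are needed.

### 4.2 Nonquadratic regression

Let $m\ge n$, let the features $x_j$ span $\mathbb R^n$, and put

$$
f(W)=\sum_j\Big(\tfrac12|r_j|^2+\tfrac14|r_j|^4\Big),\qquad r_j=Wx_j-y_j .
$$

As a function of the residual $r$, each summand has Hessian $(1+|r|^2)I+2rr^\top$. Its third derivative in a direction $z$ is $6(r\cdot z)|z|^2$. Self-concordance is preserved by sums and affine maps, so (A1) holds with $M=2$. Assumption (A2) holds with $K=3$, $P=I$ and

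$$
QQ^\top=\sum_j(1+|r_j|^2)\,x_jx_j^\top .
$$

This factor changes with the residuals. The constants $K$ and $M$ are the same for every data set.

### 4.3 Physics-informed operator learning

Let $\Omega$ be a bounded domain in dimension at most three. Consider $m\ge n$ semilinear problems

$$
-\nabla\cdot(a_j\nabla u_j)+V'(u_j)=g_j,\qquad u_j|_{\partial\Omega}=0 .
$$

Assume $g_j\in L^2$, $1\le a_j(x)\le\bar a$, $V\in C^3$, $0\le V''\le V_2$ and $|V'''|\le V_3$. Let $\phi_1,\dots,\phi_n\in H_0^1(\Omega)$ be any linearly independent functions, such as the outputs of a fixed trunk network. With $u_j=\sum_iW_{ji}\phi_i$, the Ritz loss is

$$
f(W)=\sum_{j=1}^m\int_\Omega\Big(\tfrac12a_j|\nabla u_j|^2+V(u_j)-g_ju_j\Big).
$$

Let $A$ be the stiffness matrix of the $\phi_i$, and put $z_j=\sum_iZ_{ji}\phi_i$. Then

$$
\|ZA^{1/2}\|^2=\sum_j\|\nabla z_j\|_{L^2}^2,\qquad \|Z\|_W^2=\sum_j\int_\Omega\big(a_j|\nabla z_j|^2+V''(u_j)z_j^2\big).
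$$

The third derivative is at most $V_3\sum_j\|z_j\|_{L^3}^3$ in modulus. Let $C_P$ and $C_S$ be the constants that bound $\|z\|_{L^2}$ and $\|z\|_{L^3}$ by $\|\nabla z\|_{L^2}$. Then (A1)–(A2) hold with

$$
K=\bar a+C_P^2V_2,\qquad M=\tfrac12C_S^3V_3 .
$$

In general this Hessian is neither constant nor a Kronecker product. Still, the constants in Theorem 3.7 do not depend on the basis, however close to linearly dependent it is. The number $m$ of equations enters only through the initial gap.

## 5 Conclusion and Future Work

A spectral update can combine dissipation of the true loss with a rate that is independent of Kronecker-factored stiffness. The direction that achieves this is the large-step limit of SpecMuon, used with alternating signs. The guarantee holds for nonquadratic losses, for any $K$, and from every initial point.

The result concerns Algorithm 1 and does not apply to SpecMuon at a finite learning rate or with a truncated spectrum. It assumes convexity, exact gradients, and known upper bounds on $K$ and $M$. We report no experiments, and the bound is too large to suggest an advantage over methods that store curvature. The correct power of $n$ is open: Proposition 4.1 gives a linear lower bound, while Theorem 3.7 has $n^3$ per constant-factor reduction and roughly $n^5$ in its additive term. Extensions to stochastic gradients and indefinite Hessians are also open.
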